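# A Conservation Law for LRU Caches Miss Rate under Independent Streams: Application to Arbitrary Popularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ addresses accessed by independent stationary streams, with any popularity and any temporal correlation inside a stream. We prove that the ratio of the LRU Miss Rate (MR) to Belady's optimal MR tends to $e$ in geometric mean over the cache sizes, provided the optimal MR stays above $\exp(-o(N^{1/3}))$. Under the same restriction on the smallest popularity, the geometric mean of the LRU/Static ratio is asymptotically at most $e^{1-\theta}$, where $\theta$ is an index of locality. This bound is sharp and equals $e^\gamma$ for independent references. Finally, among streams at least as clustered as Poisson streams and with a given Static MR, power laws are asymptotically the worst case of the LRU/Static ratio averaged on log-log axes.

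## 1. Introduction

The loss of an LRU cache is usually measured against two policies. **OPT** is the clairvoyant optimum of (Belady, 1966). **Static** keeps the most popular addresses in the cache forever.

Exact constants are known for special popularities. Under the Independent Reference Model (IRM), with a power law of parameter $a>1$ on an infinite alphabet, (Jelenkovic, 1999) proved that the LRU/Static ratio tends to
$$K(a)=\left(1-\frac1a\right)\Gamma\left(1-\frac1a\right)^a$$
as the cache grows, and that $K(a)\to e^\gamma\approx1.781$ when $a\to\infty$. (Berthet, 2017) used the approximation of (Fagin, 1977) to follow this ratio over all cache sizes of a finite alphabet. He showed that it depends on both the cache size and the exponent. He also pointed out the lack of an MR formula that accounts for the degree of locality of a trace.

We ask what remains true without a power law and without IRM. At a single cache size, both ratios can be arbitrarily large. Over all sizes, however, the LRU/OPT ratio obeys a **conservation law**. When different addresses are accessed independently, popularity and locality decide at which sizes LRU loses, but asymptotically they do not change its total loss on a logarithmic scale. All our theorems concern the exact miss rates of fully-associative caches, and all are statements about averages over the cache size.

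The report is organized as follows.

Section 2 defines the model. In Section 3 we estimate the cache sizes that LRU and OPT need in order to reach a given MR.

Section 4 contains the main result. The area between the logarithmic MR curves of LRU and OPT, above the level $\mathrm{OPT}(n)$, equals $n$ up to an explicit error. Hence the geometric mean of LRU/OPT over all sizes tends to $e$, provided the smallest nonzero optimal MR is $\exp(-o(N^{1/3}))$.

Section 5 introduces an index of locality $\theta$ and proves the sharp asymptotic bound $e^{1-\theta}$ for the geometric mean of LRU/Static. It holds for every popularity whose smallest value is $\exp(-o(N^{1/3}))$.

Section 6 shows that $K(a)$ is also the extremal constant over all popularities, for an average on log-log axes and for streams at least as clustered as Poisson streams.

The longer proofs are in the Appendices.

## 2. Caches: Independent Streams and Re-reference Probability

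### *a. Terminology*

There are $N\ge2$ addresses. Address $i$ is accessed at the points of a stationary simple point process on $\mathbb R$, called its *stream*. Each stream is almost surely non-empty and has intensity $p_i>0$, with $p_1\ge\dots\ge p_N$ and $\sum p_i=1$.

**The $N$ streams are assumed independent.** Nothing else is assumed about them. Poisson streams produce an IRM trace with popularity $(p_i)$.

A *gap* is the interval between two consecutive accesses to the same address. Let $Z_i$ be the length of a typical gap of $i$ (its Palm distribution). We use the following standard facts (Baccelli & Brémaud, 2003, Chapter 1):

- The gap of $i$ containing a fixed instant has its length in a set $S$ with probability $p_i\,\mathbb E[Z_i;\,Z_i\in S]$. In particular $p_i\,\mathbb E Z_i=1$.
- Address $i$ is accessed in a fixed window of length $t$ with probability $p_i\,\mathbb E\min(Z_i,t)$.
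- Seen from an access to $i$, the other streams keep their stationary law and are independent of stream $i$. Almost surely no two accesses are simultaneous.

### *b. Working-Set Function*

Let $Z$ be distributed as $Z_i$ with probability $p_i$. Then $\mathbb EZ=N$. The re-reference probability and the working-set function (Denning & Schwartz, 1972) are
$$P(t)=\Pr(Z>t),\qquad WS(t)=\mathbb E\min(Z,t)=\int_0^tP(s)\,ds .$$
Thus $WS(t)$ is the mean number of distinct addresses in a window of length $t$.

### *c. Three Miss Rates*

A *schedule* for a cache of size $C\ge1$ starts empty, loads an address whenever an access to it misses, may evict at any time, and never holds more than $C$ addresses. OPT is a schedule with the fewest misses on the given trace.

We write $\mathrm{LRU}(C)$ and $\mathrm{OPT}(C)$ for the limits, as $T\to\infty$, of the expected number of misses in $[0,T]$ divided by $T$. For OPT the limit exists by subadditivity. For LRU it exists because, first accesses apart, an access misses exactly when at least $C$ other addresses are accessed in the gap that it ends. The Static MR is
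$$\mathrm{ST}(C)=\sum_{i>C}p_i .$$
All three rates are set to 1 at $C=0$. They are nonincreasing and vanish for $C\ge N$. For two of them, $R$ and $R'$, the geometric mean of the ratio is
$$\mathrm{GM}(R/R')=\left(\prod_{C=1}^{N-1}\frac{R(C)}{R'(C)}\right)^{1/(N-1)} .$$
We write $\ln^+x=\max(\ln x,0)$. All constants in $O(\cdot)$ are absolute.

## 3. Cache Size as a Function of the Miss Rate

### *a. Two size functions*

For $0<u<1$, let $z(u)=\inf\{t\ge 0:P(t)\le u\}$. This function is positive and nonincreasing, and $z(V)$ has the law of $Z$ when $V$ is uniform on $(0,1)$. Moreover
$$t<z(u)\iff P(t)>u,\qquad \Pr(Z>z(u))\le u\le\Pr(Z\ge z(u)),\qquad u\,z(u)\le N .$$
Define
$$A(u)=WS(z(u)),\qquad B(u)=\int_u^1z(v)\,dv .$$
Here $A(u)$ is the size at which Fagin's approximation predicts the LRU MR $u$. The quantity $B(u)$ is the mean memory used by the variable-space policy VMIN (Prieve & Fabry, 1976) at MR $u$. Since $WS$ is concave with right derivative $P$,
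$$A(u)=B(u)+u\,z(u),\qquad B(u)=\max_{t\ge0}\,\big(WS(t)-ut\big).\tag{1}$$
The first relation is the classical link between the working set and VMIN (Denning & Slutz, 1978). Dividing it by $u$ and integrating gives the identity behind the conservation law.

**Property P1.** For $0<\varepsilon\le1$,
$$\int_\varepsilon^1\big(A(u)-B(u)\big)\frac{du}{u}=B(\varepsilon).$$

### *b. Comparison to exact caches*

For a miss rate function $R$ and $u>0$, let $C_R(u)$ be the least integer $C\ge0$ with $R(C)\le u$.

**Property P2.** Let $\lambda\ge1$, $\delta=e^{-\lambda}$ and $d(x)=\sqrt{2\lambda x}+\lambda+2$. For $0<u<1$:

1. $C_{\rm LRU}(u+\delta)\le A(u)+d(A(u))$.
2. $C_{\rm LRU}(u-\delta)\ge A(u)-d(A(u))$ if $u>\delta$.
3. $C_{\rm OPT}(u+\delta)\le B(u)+d(B(u))$.
4. $\mathrm{OPT}(C)\ge u+(B(u)-C)/z(u)$ for all $C$. In particular $C_{\rm OPT}(u)\ge B(u)$.

The proof is in Appendix 1.

Since $B(u)\to N$ as $u\to0$, item 4 shows that $\mathrm{OPT}(C)>0$ for $C<N$. If $\mathbb EZ^2$ is finite, the Cauchy–Schwarz inequality, followed by item 4 at $u=1/\mathbb EZ^2$, gives
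$$N-B(u)\le\sqrt{u\,\mathbb EZ^2},\qquad \mathrm{OPT}(N-1)\ge1/\mathbb EZ^2 .\tag{2}$$

### *c. Summing over cache sizes*

We have $R(C)>u$ exactly when $C<C_R(u)$. Hence, for every nondecreasing $G$ with $G(0)=0$,
$$\sum_{C\ge0}\big(G(C+1)-G(C)\big)\ln^+\frac{R(C)}\varepsilon=\int_\varepsilon^1G(C_R(u))\frac{du}u .\tag{3}$$
Also, if $h$ is nonincreasing with values in $[0,m]$ and $0<\delta<\varepsilon$, then
$$\int_\varepsilon^1|h(u\pm\delta)-h(u)|\frac{du}u\le\frac{m\delta}\varepsilon .\tag{4}$$
To see this, bound $1/u$ by $1/\varepsilon$; the remaining integral telescopes.

**Property P3.** Let $0<\varepsilon\le1$, $\Lambda=\ln(2N/\varepsilon)$ and $D=\sqrt{2B(\varepsilon)}\,\Lambda^{3/2}+\Lambda^2+2\Lambda+\frac12$. Then
$$\left|\sum_{C\ge0}\ln^+\frac{\mathrm{LRU}(C)}\varepsilon-\int_\varepsilon^1A\,\frac{du}u\right|\le D,\qquad
\left|\sum_{C\ge0}\ln^+\frac{\mathrm{OPT}(C)}\varepsilon-\int_\varepsilon^1B\,\frac{du}u\right|\le D .$$

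*Proof.* Use (3) with $G(x)=x$, then (4) and P2 with $\lambda=\Lambda$. Since $N\delta/\varepsilon=1/2$ and $B\le A$, both differences are at most $\frac12+\int_\varepsilon^1d(A)\,du/u$. By P1,
$$\int_\varepsilon^1A\,\frac{du}u\le B(\varepsilon)\left(1+\ln\frac1\varepsilon\right)\le B(\varepsilon)\Lambda .$$
As $\int_\varepsilon^1du/u\le\Lambda$, the Cauchy–Schwarz inequality gives $\int_\varepsilon^1\sqrt{2\Lambda A}\,du/u\le\sqrt{2B(\varepsilon)}\,\Lambda^{3/2}$. The constant part of $d$ contributes at most $\Lambda(\Lambda+2)$. ∎

## 4. Conservation Law for the LRU/OPT MR Ratio

### *a. Area between the two curves*

**Theorem 1.** *Consider any $N$ independent stationary streams. Let $1\le n<N$ and $\Lambda=\ln(2N/\mathrm{OPT}(n))$. Then*
$$\boxed{\ \left|\ \sum_{C=1}^{n}\ln\frac{\mathrm{LRU}(C)}{\mathrm{OPT}(C)}+\sum_{C>n}\ln^+\frac{\mathrm{LRU}(C)}{\mathrm{OPT}(n)}\ -\ n\ \right|\ \le\ 6\sqrt n\,\Lambda^{3/2}+9\Lambda^2 .\ }$$

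The two sums together are the area between the curves $\ln\mathrm{LRU}$ and $\ln\mathrm{OPT}$ above the level $\ln\mathrm{OPT}(n)$.

*Proof.* Put $\varepsilon=\mathrm{OPT}(n)$. Since $\mathrm{LRU}\ge\mathrm{OPT}$, the two sums add up to
$$\sum_{C\ge0}\left(\ln^+\frac{\mathrm{LRU}(C)}\varepsilon-\ln^+\frac{\mathrm{OPT}(C)}\varepsilon\right).$$
By P3 and P1, this differs from $B(\varepsilon)$ by at most $2D$.

It remains to compare $B(\varepsilon)$ with $n$. Item 4 of P2 gives $B(\varepsilon)\le n$, which is also clear if $\varepsilon=1$. For the other direction take $\lambda=\Lambda$, so that $2\delta=\varepsilon/N\le\varepsilon/2$. From $z(u)\le N/u$ we get $B(\varepsilon-2\delta)\le B(\varepsilon)+2$. Since $\mathrm{OPT}(n)>\varepsilon-\delta$, item 3 gives
$$n<C_{\rm OPT}(\varepsilon-\delta)\le B(\varepsilon)+2+d(n+2)\le B(\varepsilon)+\sqrt{6n\Lambda}+\Lambda+4 .$$
The total error is therefore at most $(2\sqrt2+\sqrt6)\sqrt n\,\Lambda^{3/2}+2\Lambda^2+5\Lambda+5$. The stated bound follows from $\Lambda\ge\ln4$. ∎

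### *b. Geometric mean of the ratio*

For $n=N-1$ the second sum in Theorem 1 vanishes.

**Corollary 1.** *Let $N\to\infty$ along any sequence of systems of independent stationary streams with $\ln(1/\mathrm{OPT}(N-1))=o(N^{1/3})$. Then*
$$\boxed{\mathrm{GM}(\mathrm{LRU}/\mathrm{OPT})\to e .}$$

By (2), the condition holds as soon as $\ln\mathbb EZ^2=o(N^{1/3})$. Under IRM we have $\mathbb EZ^2=\sum2/p_i\le2N/p_N$, so $\ln(1/p_N)=o(N^{1/3})$ is enough. This covers every power law with a fixed parameter $a\ge0$.

Theorem 1 also applies to caches much smaller than the alphabet. Suppose that $\Lambda=o(n^{1/3})$. Since every term in the two sums is nonnegative, the geometric mean of LRU/OPT over the sizes $1,\dots,n$ is at most $e+o(1)$.

### *c. Examples, and the role of independence*

**A loop.** Periodic streams with a common period and independent uniform phases form a loop over $N$ addresses. For $1\le C<N$ we then have $\mathrm{LRU}(C)=1$ and the familiar value $\mathrm{OPT}(C)=(N-C)/(N-1)$. The ratio ranges from 1 to $N-1$, and its product over $C$ is $(N-1)^{N-1}/(N-1)!$. In this case Corollary 1 is Stirling's formula.

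**Dependent streams can give less than $e$.** Repeat the trace $1,2,\dots,N,N,\dots,2,1$. Every schedule misses at least $N-C$ times per sweep, and LRU misses exactly that often. The ratio is 1 at every size.

**Dependent streams can give more than $e$.** Fix $m\ge2$ and let $N$ be a large multiple of $m$. Alternate very long phases, where phase $j\le m$ loops over $jN/m$ addresses and takes a share $\pi_j\propto m^{-j}$ of the trace. Let $(j-1)N/m\le C<jN/m$. Up to the negligible cost of changing phase, $\mathrm{LRU}(C)\ge\pi_j$ and $\mathrm{OPT}(C)\le2\pi_j/j+\sum_{l>j}\pi_l\le4\pi_j/j$. The geometric mean therefore grows at least linearly in $m$.

### *d. Relation to other works on Caching analysis*

On arbitrary traces, LRU/OPT can be as large as $C$ (Sleator & Tarjan, 1985). The idea of looking at most cache sizes is Young's loose competitiveness. On any trace, for all but a fraction $\eta$ of the sizes in $\{1,\dots,n\}$, either the LRU MR is at most $\varepsilon$ or the ratio is at most $(e/\eta)\ln(e/\varepsilon)$ (Young, 2002). Under IRM, (Kumar et al., 2026) bound the ratio at a single size by a constant times the cube of a subset entropy, which is at most logarithmic in $C$. These results are upper bounds that depend on the miss rate or on the popularity. Theorem 1 needs independent streams, but it is two-sided and its leading constant depends on neither.

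The ingredients of P2 have known origins. (Fagin, 1977) gave asymptotic formulas for both LRU and VMIN under IRM. (Jiang et al., 2018) justified the LRU formula for independent stationary streams by concentration, under regularity assumptions. Item 4 is the usual space-time bound, used for instance in (Berger et al., 2018). We avoid regularity assumptions by measuring errors along the size axis. To our knowledge, the conservation law has not been stated before.

## 5. LRU/Static MR Ratio for Arbitrary Popularities

### *a. Degree of locality*

Let $X>0$ be a random variable with $\mathbb EX=1$ and $\sigma=\mathbb EX^2<\infty$. We say that the streams are *at least as clustered as $X$* if
$$\mathbb E\min(p_iZ_i,y)\le\mathbb E\min(X,y)\qquad\text{for all }i\text{ and all }y>0.\tag{5}$$
In words, a window is no more likely to contain address $i$ than it would be if the gaps of $i$ had the law of $X/p_i$. Our index of locality is the Theil index of $X$,
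$$\theta=\mathbb E[X\ln X]\ge0 .$$

| $X$ | Streams that satisfy (5) | $\theta$ | $e^{1-\theta}$ |
|---|---|---|---|
| constant | all streams | $0$ | $e\approx2.718$ |
| exponential | Poisson (IRM) and all Cox streams | $1-\gamma$ | $e^\gamma\approx1.781$ |
| Gamma, shape $1/2$ | for example, renewal streams of that shape | $2-\gamma-\ln2$ | $2e^{\gamma-1}\approx1.310$ |

The first two rows follow from Jensen's inequality. In particular, a Cox stream (a Poisson stream with random intensity) avoids a window of length $t$ with probability at least $e^{-p_it}$.

### *b. The sharp bound*

**Theorem 2.** *Suppose that the independent stationary streams are at least as clustered as $X$, and put $\Lambda=\ln(2\sigma N^2/p_N)$. Then*
$$\sum_{C=1}^{N-1}\ln\frac{\mathrm{LRU}(C)}{\mathrm{ST}(C)}\le(1-\theta)N+O\big(\sqrt N\Lambda^{3/2}+\Lambda^2\big).$$
*In particular, if $X$ is fixed and $\ln(1/p_N)=o(N^{1/3})$, then*
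$$\boxed{\mathrm{GM}(\mathrm{LRU}/\mathrm{ST})\le e^{1-\theta}+o(1).}$$
*For every $X$, the constant $e^{1-\theta}$ is best possible.*

*Proof.* Let $P_X$, $z_X$ and $B_X$ be the functions of Sections 2 and 3 for the gap laws $X/p_i$. By (5) and the second relation in (1), $B\le B_X$. Take $\varepsilon=p_N/(\sigma N)$. By (2), $N-B_X(u)\le\sqrt{u/\varepsilon}$, hence $\int_0^\varepsilon(N-B_X)\,du/u\le2$. Properties P3 and P1 now give
$$\sum_{C=0}^{N-1}\ln\mathrm{LRU}(C)\le N\ln\varepsilon+B(\varepsilon)+\int_\varepsilon^1B\,\frac{du}u+D\le J(X)+D+2,\tag{6}$$
where, by Fubini's theorem,
$$J(X):=N-\int_0^1(N-B_X)\frac{du}u=N+\int_0^1z_X(v)\ln v\,dv=\int_0^\infty P_X\ln P_X\,dt .\tag{7}$$

Consider first the constant variable $X=1$. Then $P_1(t)=\sum_ip_i\mathbf 1\{p_it<1\}$, and $z_1(v)=1/p_i$ for $\mathrm{ST}(i)<v<\mathrm{ST}(i-1)$. Let $Q$ be the piecewise linear interpolation of ST on $[0,N]$. The substitution $v=Q(x)$ in (7) gives
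$$J(1)=N+\int_0^N\ln Q(x)\,dx\le N+\sum_{C=0}^{N-1}\ln\mathrm{ST}(C).\tag{8}$$

For general $X$ we have $P_X(t)=\mathbb E\,P_1(t/X)$. Apply Jensen's inequality to the convex function $y\ln y$ and the variable $P_1(t/X)/X$, under the probability weighted by $X$:
$$P_X(t)\ln P_X(t)\le\mathbb E\left[P_1(t/X)\ln\frac{P_1(t/X)}X\right].$$
Integrating over $t$, and using $\int_0^\infty P_1\,dt=N$, we obtain
$$J(X)\le\mathbb E\big[XJ(1)-NX\ln X\big]=J(1)-N\theta .\tag{9}$$
Relations (6), (8) and (9) prove the bound. Sharpness is proved in Appendix 2. ∎

When $\theta>1$, Theorem 2 says that LRU is asymptotically better than Static in geometric mean, for every popularity satisfying the restriction on $p_N$.

### *c. The IRM case*

Under IRM, no online policy has an MR below $\mathrm{ST}(C)$, because the next access is independent of the cache content. Corollary 1 and Theorem 2 therefore split the factor $e$ into two parts.

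**Corollary 2.** *Under IRM with $\ln(1/p_N)=o(N^{1/3})$,*
$$1\le\mathrm{GM}(\mathrm{LRU}/\mathrm{ST})\le e^\gamma+o(1),\qquad e^{1-\gamma}-o(1)\le\mathrm{GM}(\mathrm{ST}/\mathrm{OPT})\le e+o(1).$$
*All four constants are best possible.*

The extreme values are reached in the limit by the uniform popularity, for which $\mathrm{LRU}=\mathrm{ST}$, and by the popularity of Appendix 2. So, under these assumptions, every online policy loses asymptotically at least a factor $e^{1-\gamma}\approx1.526$ to OPT in geometric mean, even if it knows the popularity.

## 6. Power Laws are the Worst Case on Log-Log Axes

MR curves are often drawn with a logarithmic size axis, which gives size $C$ the weight $1/C$. We fix the Static MR at one size $n$, and ask which popularity maximizes the area between the LRU and Static curves up to $n$.

**Theorem 3.** *Suppose that the independent stationary streams satisfy (5) with $X$ exponential, as they do under IRM. The popularity is arbitrary. Let $16\le n<N$, and define $a>1$ by $\mathrm{ST}(n)=n^{1-a}$. Then*
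$$\boxed{\ \frac1{\ln n}\sum_{C=1}^n\frac1C\ln\frac{\mathrm{LRU}(C)}{\mathrm{ST}(C)}\ \le\ \ln K(a)+O\left(\frac{\ln^2(a\ln n)}{\ln n}\right).\ }$$

The proof is in Appendix 3. It passes from periodic to Poisson streams through a chain of first-order differential relations, each of which smooths the log-log slope of the working-set function.

The bound is attained in the limit by IRM with $p_i\propto i^{-a_0}$, for each fixed $a_0>1$. Indeed, for fixed $C$, both miss rates converge to their infinite-alphabet values as $N\to\infty$. The ratio of these values tends to $K(a_0)$ as $C\to\infty$, by (Jelenkovic, 1999). If $N$ grows fast enough with $n$, the left side therefore tends to $\ln K(a_0)$, while $a\to a_0$.

The closest earlier result is due to (Chung et al., 1988). For every popularity, the mean move-to-front search cost under IRM is at most $\pi/2$ times the static one, and $\pi/2=K(2)$. Theorem 3 concerns a different average, and gives an extremal meaning to the whole family $K(a)$.

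## 7. Conclusion

For independent stationary streams whose miss rates are not extremely small, LRU misses asymptotically $e$ times as often as the clairvoyant optimum, in geometric mean over the cache sizes. Against Static, the corresponding sharp bound is $e^{1-\theta}$, which quantifies the benefit of locality. The constants $e^\gamma$ and $K(a)$, first computed for special popularities, are worst-case constants over general popularities once the ratio is averaged over sizes.

Three questions remain open. We do not know how far the restriction $o(N^{1/3})$ can be relaxed. We do not know whether $e^\gamma$ also bounds the arithmetic mean of LRU/Static under IRM. Finally, Section 4.c shows that dependence between addresses can move the geometric mean of LRU/OPT to either side of $e$, and it would be useful to know which dependent traces preserve the law.

## References

- Baccelli, F., Brémaud, P. (2003). *Elements of Queueing Theory*, 2nd ed. Springer.
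- Belady, L. A. (1966). A study of replacement algorithms for a virtual-storage computer. *IBM Systems Journal* 5(2).
- Berger, D. S., Beckmann, N., Harchol-Balter, M. (2018). Practical bounds on optimal caching with variable object sizes. arXiv:1711.03709.
- Berthet, C. (2017). Approximation of LRU caches miss rate: application to power-law popularities. arXiv:1705.10738.
- Chung, F. R. K., Hajela, D. J., Seymour, P. D. (1988). Self-organizing sequential search and Hilbert's inequalities. *J. Comput. System Sci.* 36(2).
- Denning, P. J., Schwartz, S. C. (1972). Properties of the working-set model. *Comm. ACM* 15(3).
- Denning, P. J., Slutz, D. R. (1978). Generalized working sets for segment reference strings. *Comm. ACM* 21(9).
- Fagin, R. (1977). Asymptotic miss ratios over independent references. *J. Comput. System Sci.* 14(2).
- Jelenkovic, P. R. (1999). Asymptotic approximation of the move-to-front search cost distribution and least-recently-used caching fault probabilities. *Ann. Appl. Probab.* 9(2).
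- Jiang, B., Nain, P., Towsley, D. (2018). On the convergence of the TTL approximation for an LRU cache under independent stationary request processes. arXiv:1707.06204.
- Kumar, R., Levin, R., Naor, J., Panigrahi, D. (2026). Stochastic caching via subset entropy. arXiv:2607.03947.
- Prieve, B. G., Fabry, R. S. (1976). VMIN: an optimal variable-space page replacement algorithm. *Comm. ACM* 19(5).
- Sleator, D. D., Tarjan, R. E. (1985). Amortized efficiency of list update and paging rules. *Comm. ACM* 28(2).
- Young, N. E. (2002). On-line file caching. *Algorithmica* 33; arXiv:cs/0205033.

## *Appendix 1: Property P2*

Write $A=A(u)$, $B=B(u)$, $t=z(u)$ and $d_0(x)=\sqrt{2\lambda x}+\lambda$. If $\xi$ is a sum of independent Bernoulli variables and $\mathbb E\xi=x$, Bernstein's inequality gives
$$\Pr\big(\xi\ge x+d_0(x)\big)\le\delta,\qquad\Pr\big(\xi\le x-d_0(x)\big)\le\delta .$$

**Item 1.** Let $\xi$ be the number of addresses accessed in a fixed window of length $t$. Its mean is $A$. Take $C=\lceil A+d_0(A)\rceil$. Accesses that end a gap longer than $t$ have total rate at most $u$. Any other access can miss only if at least $C$ other addresses were accessed in the last $t$ time units. Seen from the access, this has probability at most $\Pr(\xi\ge C)\le\delta$. Hence $\mathrm{LRU}(C)\le u+\delta$.

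**Item 2.** Take $C=\lfloor A-d_0(A)\rfloor$. There is nothing to prove if $C\le0$. Accesses that end a gap of length at least $t$ have total rate at least $u$. Such an access misses if at least $C$ other addresses were accessed in the last $t$ time units. This event is independent of the accessed stream and has probability at least $\Pr(\xi\ge C+1)\ge1-\delta$. Hence $\mathrm{LRU}(C)\ge u(1-\delta)>u-\delta$.

**Item 3.** Mark every gap shorter than $t$ and no gap longer than $t$. Mark the gaps of length exactly $t$ independently, with a probability chosen so that unmarked gaps have total rate $u$. Now let $\xi$ be the number of marked gaps containing a fixed instant. It is a sum of $N$ independent Bernoulli variables, with mean $\mathbb E[Z;\text{ marked}]=B$.

Take $C=\lceil B+d_0(B)\rceil+1$. Call a marked gap *kept* if, when it starts, at most $C-2$ marked gaps of other addresses are in progress. Consider the schedule that holds an address throughout its kept gaps, and otherwise evicts it just after each access.

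At most $C-1$ kept gaps are in progress at any instant, as one sees from the one that started last. One line thus remains for the current access, and the schedule is feasible. First accesses apart, each miss ends a gap that is not kept. These gaps have total rate at most $u+\Pr(\xi\ge C-1)\le u+\delta$. Hence $\mathrm{OPT}(C)\le u+\delta$.

**Item 4.** For any schedule on $[0,T]$, the gaps that end in a hit have total length at most $CT$. A gap of length $g$ satisfies $1\le(1-g/t)_++g/t$. Sum this over the hits, extend the sum of the first terms to all accesses, take expectations and let $T\to\infty$:
$$1-\mathrm{OPT}(C)\le\mathbb E(1-Z/t)_++\frac Ct=1-\frac{A-C}t .$$
Since $A=B+ut$, this is the claim. ∎

## *Appendix 2: Sharpness of Theorem 2*

Take stationary renewal streams with gap laws $X/p_i$, where $p_i\propto e^{-\kappa i/N}$ and $\kappa=\ln N$. Then $p_N\ge N^{-2}$, so $D=o(N)$ in (6).

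Here $B=B_X$. With $\varepsilon=p_N/(\sigma N)$, relation (2) gives $B(\varepsilon)\ge N-1$ and $\mathrm{LRU}(C)\ge\varepsilon$ for all $C<N$. Properties P3 and P1 therefore reverse (6):
$$\sum_{C=0}^{N-1}\ln\mathrm{LRU}(C)\ge J(X)-D-1 .\tag{10}$$
From $\mathrm{ST}(C)\le p_{C+1}/(1-e^{-\kappa/N})$ we also get
$$\sum_{C=0}^{N-1}\ln\mathrm{ST}(C)\le\sum_i\ln p_i+N\ln\frac N\kappa+o(N).\tag{11}$$

Let $U$ be uniform on $(0,1)$, let $I$ be uniform on $\{1,\dots,N\}$, and let $X^*$ have the size-biased law of $X$, all independent. The variable $Y=UX^*/p_I$ has density $P_X/N$. Writing $h$ for differential entropy,
$$\ln N-\frac{J(X)}N=h(Y)=h(\ln Y)+\mathbb E\ln Y=h(\ln Y)-1+\theta-\frac1N\sum_i\ln p_i .$$
The values $-\ln p_i$ lie in an interval $L$ of length $\kappa$. Gibbs' inequality, with the density proportional to $\exp(-\mathrm{dist}(\cdot,L)/\sqrt\kappa)$, gives
$$h(\ln Y)\le\ln(\kappa+2\sqrt\kappa)+\frac{\mathbb E|\ln(UX^*)|}{\sqrt\kappa}=\ln\kappa+o(1).$$
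Consequently
$$J(X)\ge(1-\theta)N+\sum_i\ln p_i+N\ln\frac N\kappa-o(N).$$
With (10) and (11), this shows that $\mathrm{GM}(\mathrm{LRU}/\mathrm{ST})\ge e^{1-\theta}-o(1)$. ∎

## *Appendix 3: Theorem 3*

Put $\varepsilon=\mathrm{ST}(n)$, $\lambda=\ln(n/\varepsilon)=a\ln n$, $c=\lambda^3$ and $G(x)=\ln(1+x/c)$. Since $n\ge16$, we have $\lambda>e$ and $c>20$.

**1) Change of weights**

Cut the trace into blocks, ending each block as soon as it contains $C+1$ distinct addresses. In a block, LRU misses at most $C+1$ times and Static at least once. Hence $\mathrm{LRU}(C)\le(C+1)\,\mathrm{ST}(C)$.

The weights $w_C=G(C+1)-G(C)$ satisfy $0\le1/C-w_C\le\min(1/C,(c+1)/C^2)$ for $C\ge1$. Therefore
$$\sum_{C=1}^n\frac1C\ln\frac{\mathrm{LRU}(C)}{\mathrm{ST}(C)}\le\sum_{C=0}^{n-1}w_C\ln\frac{\mathrm{LRU}(C)}{\mathrm{ST}(C)}+O(\ln^2\lambda).\tag{12}$$

For Static, since $Q$ is decreasing,
$$\sum_{C=0}^{n-1}w_C\ln\frac{\mathrm{ST}(C)}\varepsilon\ \ge\ F_{\rm st}:=\int_0^n\ln\frac Q\varepsilon\,dG=\int_\varepsilon^1G(Q^{-1}(u))\frac{du}u .\tag{13}$$

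For LRU, apply (3) to the function $G(\min(x,n))$, then (4) and item 1 of P2 with $\delta=\varepsilon/n$. For all $x\ge0$,
$$G(x+d(x))-G(x)\le\frac{d(x)}{c+x}\le\sqrt{\frac\lambda{2c}}+\frac{\lambda+2}c=O(1/\lambda).$$
As $\ln(1/\varepsilon)\le\lambda$, we obtain
$$\sum_{C=0}^{n-1}w_C\ln\frac{\mathrm{LRU}(C)}\varepsilon\le F+O(1),\qquad F:=\int_\varepsilon^1G(A(u))\frac{du}u .\tag{14}$$

By (12)–(14), it suffices to prove
$$F-F_{\rm st}\le\ln n\cdot\ln K(a)+O(\ln\lambda).\tag{15}$$

**2) A family of larger working sets**

For integers $k\ge1$ define
$$S_k(t)=c+k\varepsilon t+\sum_{i\le n}\big(1-(1-p_it)_+^k\big),\qquad W_k(t)=S_k(t/k)-c .$$
The function $W_k$ is concave, with slope between $\varepsilon$ and 1. By (5) and the inequality $(1-x/k)_+^k\le e^{-x}$,
$$WS(t)\le\sum_i(1-e^{-p_it})\le W_k(t).$$

Let $\tau$ be the inverse of $WS$, defined on $[0,N)$, and let $\tau_k$ be the inverse of $W_k$. Then $\tau_k\le\tau$. Put $M=P\circ\tau=1/\tau'$ and $M_k=1/\tau_k'$, using right derivatives. For $x<N$, we have $x<A(u)$ exactly when $M(x)>u$. Hence
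$$F=\int_0^{A(\varepsilon)}\ln\frac M\varepsilon\,dG .$$
For $b<A(\varepsilon)$, the inequality $\ln x\le x-1$ gives
$$\int_0^b\ln\frac M{M_k}\,dG\le\int_0^b(\tau_k'-\tau')\,MG'\,dx\le0 .$$
The last step is an integration by parts: $MG'$ is nonnegative and nonincreasing, while $\tau_k-\tau$ is nonpositive and vanishes at 0. Since $M_k\ge\varepsilon$, it follows that for every $k$
$$F\le F_k:=\int_0^\infty\ln\frac{M_k}\varepsilon\,dG=\int_0^\infty\ln\frac{S_k'(t)}{k\varepsilon}\;d\ln S_k(t).\tag{16}$$

**3) From $k-1$ to $k$**

Use the variable $v=\ln t$, with a dot for $d/dv$. Integrals in $v$ are over $\mathbb R$. Set
$$y_k=\frac{tS_k'}{S_k}\in(0,1),\qquad r_k=\ln\frac{S_k}{k\varepsilon t},\qquad\text{so that}\quad\dot r_k=y_k-1 .$$
As $v\to-\infty$, $y_k$ decays exponentially and $r_k$ grows linearly. As $v\to+\infty$, both $1-y_k$ and $r_k$ decay exponentially, because $S_k$ is eventually affine. This justifies the integrals and boundary values below. From (16),
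$$F_k=\int y_k\ln y_k\,dv+H_k,\qquad H_k:=\int r_ky_k\,dv .$$

For $k\ge2$, the function $y_k$ is continuous and piecewise smooth, and direct calculation gives $S_{k-1}=S_k-tS_k'/k$. With $\eta=\ln(1-y_k/k)$ and $\eta_\infty=\ln(1-1/k)$, this reads
$$y_{k-1}=y_k+\dot\eta,\qquad r_{k-1}=r_k+\eta-\eta_\infty .\tag{17}$$
We draw two consequences from (17).

First, let $\varphi$ be convex and continuous on $[0,1]$, smooth on $(0,1)$, with $\varphi(0)=\varphi(1)=0$. By convexity,
$$\varphi(y_k)\le\varphi(y_{k-1})+\frac{\varphi'(y_k)\,\dot y_k}{k-y_k}.$$
As $y_k$ runs from 0 to 1, the last term integrates to
$$\int_0^1\frac{\varphi'(y)}{k-y}\,dy=-\int_0^1\frac{\varphi(y)}{(k-y)^2}\,dy\le\frac{\|\varphi\|_\infty}{k(k-1)} .$$
Summing these inequalities over $k$ gives
$$\int\varphi(y_k)\,dv\le\int\varphi(y_1)\,dv+\|\varphi\|_\infty .\tag{18}$$

Second, expand $H_{k-1}$ using (17). Integration by parts gives $\int r_k\dot\eta\,dv=\int(1-y_k)\eta\,dv$, and $\int(\eta-\eta_\infty)\dot\eta\,dv=-\eta_\infty^2/2$. Hence
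$$H_k=H_{k-1}+\int\psi_k(y_k)\,dv+\frac{\eta_\infty^2}2,\qquad\psi_k(y):=y\ln\left(1-\frac1k\right)-\ln\left(1-\frac yk\right).$$
Each $\psi_k$ is convex and vanishes at 0 and 1, so it is nonpositive. Both $\|\psi_k\|_\infty$ and $\eta_\infty^2$ are at most $(k-1)^{-2}$, which is summable. Applying (18) to $y\ln y$ and to each $\psi_j$, we get, uniformly in $k$,
$$F_k\le F_1+\int\sum_{j=2}^k\psi_j(y_1)\,dv+O(1).$$
By Euler's product for the Gamma function, $\sum_{j\ge2}\psi_j(y)=\ln\Gamma(2-y)$. Monotone convergence and (16) yield
$$F\le F_1+\int\ln\Gamma(2-y_1)\,dv+O(1).\tag{19}$$

**4) From Static to $k=1$**

For $\mathrm{ST}(i)<u<\mathrm{ST}(i-1)$ with $i\le n$, the slope $S_1'$ jumps across $u$ at $t=1/p_i$. At this point $W_1(t)-ut=Q^{-1}(u)$. As in step 2, $F_1=\int_\varepsilon^1G(W_1(t))\,du/u$, with $t$ this function of $u$. Therefore
$$F_1-F_{\rm st}=-\int_\varepsilon^1\ln\left(1-\frac{ut}{S_1(t)}\right)\frac{du}u .$$

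Follow the staircase graph of $u=S_1'(t)$, vertical segments included, from $t=0$ to $t=\infty$. Along this path $u$ decreases from 1 to $\varepsilon$. The quantity $y=ut/S_1(t)$ varies continuously from 0 to 1, equals $y_1$ on the horizontal segments, and satisfies $du/u=dy/y-(1-y)\,dv$. Hence
$$F_1-F_{\rm st}=\int_0^1\frac{\ln(1-y)}y\,dy-\int(1-y_1)\ln(1-y_1)\,dv .$$
The first integral is $-\pi^2/6$. Together with (19), this gives
$$F-F_{\rm st}\le\int f(y_1)\,dv+O(1),\qquad f(y):=\ln\Gamma(2-y)-(1-y)\ln(1-y).\tag{20}$$

**5) Concavity**

We have $f(y)=y\ln K(1/y)$ on $(0,1)$, and $f(0)=f(1)=0$. Also
$$f''(y)=\sum_{j\ge2}\frac1{(j-y)^2}-\frac1{1-y}<0,$$
by comparing the sum with an integral. So $f$ is concave and nonnegative. Since $\Gamma\le1$ on $[1,2]$,
$$f(y)\le-(1-y)\ln(1-y)\le\min\big(y,\sqrt{1-y}\big).\tag{21}$$

Put $T=(c+n)/\varepsilon$. For $t<c$ we have $y_1\le t/c$, and for $t>T$ we have $1-y_1\le T/t$. By (21), these two ranges contribute at most 3 to the integral in (20).

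On the remaining range $c\le t\le T$,
$$\alpha:=\int_{\ln c}^{\ln T}y_1\,dv=\ln\frac{S_1(T)}{S_1(c)}\le\ln\frac{2(c+n)}c\le\ln n,$$
$$\beta:=\int_{\ln c}^{\ln T}(1-y_1)\,dv\le\ln\frac{S_1(c)}{\varepsilon c}\le\ln\frac2\varepsilon .$$
By Jensen's inequality, this range contributes at most
$$\Phi(\alpha,\beta):=(\alpha+\beta)\,f\left(\frac\alpha{\alpha+\beta}\right).$$
The function $\Phi$ is concave and nonnegative on the positive quadrant. It is therefore nondecreasing in each variable and subadditive in $\beta$. Thus
$$\Phi(\alpha,\beta)\le\Phi\big(\ln n,\ln(1/\varepsilon)\big)+\Phi(\ln n,\ln2).$$
Since $\ln(1/\varepsilon)=(a-1)\ln n$, the first term equals $a\ln n\cdot f(1/a)=\ln n\cdot\ln K(a)$. By (21), the second is at most $\ln2\cdot\ln(1+\log_2n)=O(\ln\lambda)$. This proves (15), and with it Theorem 3. ∎
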